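# OPTIMAL POINT-WISE ESTIMATIONS FOR DENSITIES IN GARCH-TYPE MODELS FROM A WINDOW OF DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the GARCH-type model $Y=XZ$, with $Z$ a product of uniform variables, the optimal wavelet estimator of the density of $X$ at a point uses only the observations near that point. This paper asks which noises allow such a restriction. We consider bounded densities on $(0,\infty)$ under a local Hölder condition of order $s$, and record the data only in a window, that is, an open set bounded away from $0$ and $\infty$. Let $Z$ be bounded, with a density which is $O(1/y)$ at the origin. No window gives a uniformly consistent estimator unless $1/EZ^z$ is entire of exponential type and subexponential on the imaginary axis. When it is, it determines a compact set: every window containing this set gives the minimax rate of the whole sample, while no window whose closure misses a point of it gives uniform consistency. In particular, the only polynomial minimax rates attainable from all windows around the point are $n^{-s/(2s+2v+1)}$ with an integer $v$. Gamma noises, including the squared Gaussian innovation, behave differently: the minimax risk has order $(\ln n)^{-s/2}$ for every window, against $O((\ln n)^{-s})$ for the whole sample.

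*Mathematics subject classification:* 62G07, 62G20, 30D15.

*Key words:* Point-wise risk, Local data, Mellin transform, Exponential type, GARCH-type model.

## 1. Introduction

Multiplicative noise appears in survival analysis [18] and in volatility models [17]. We study the model

$$Y=XZ, \tag{1.1}$$

where $X$ and $Z$ are independent positive random variables and the density $f_Z$ of $Z$ is known. The density $f$ of $X$ is to be estimated at a point $x_0>0$ from i.i.d. copies $Y_1,\dots,Y_n$ of $Y$. In the GARCH-type model, $Z=U_1\cdots U_v$ is a product of independent uniform variables on $(0,1)$.

For that model, Chesneau [6] and Cao & Wei [5] studied wavelet estimators over global risks. Wu, Wang & Zeng [19] obtained the point-wise rate $n^{-s/(2s+2v+1)}$ under a Hölder condition imposed only near $x_0$. For general noises, Belomestny & Goldenshluger [1] found point-wise minimax rates under decay conditions on the Mellin transform of $f_Z$, and Brenner Miguel, Comte & Johannes [4] treated linear functionals.

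The linear estimator of [19] is local in a second sense. It is built from a differential operator and compactly supported wavelets, so that its value at $x_0$ depends only on the observations near $x_0$. The kernel estimators of van Es & Kok [16] for gamma and Laplace additive errors rest on the same mechanism. In contrast, the general estimators of [1, 4] use observations of all magnitudes. We ask when this is necessary. *For which noises can $f(x_0)$ be estimated from the data in a bounded set, where must that set lie, and how much accuracy is lost?* We have not found this question in the literature.

Fix $M,L>0$, $1\le p<\infty$ and $s=N+\sigma$ with an integer $N\ge0$ and $\sigma\in(0,1]$. Let $\Omega\ni x_0$ be an open interval with compact closure in $(0,\infty)$. We write $H=H^s(\Omega,M)$ for the set of densities $f$ on $(0,\infty)$ such that $f\le M$ and

$$|f^{(N)}(x)-f^{(N)}(y)|\le L|x-y|^\sigma,\qquad x,y\in\Omega .$$

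This is the class of [19] without the restriction $\operatorname{supp}f\subseteq[0,1]$, which is kept only in Proposition 2.2. A *window* is a non-empty open set $W$ with compact closure in $(0,\infty)$. Define

$$R_n(W):=\inf_{\widehat f_n}\sup_{f\in H}\Big[E|\widehat f_n-f(x_0)|^p\Big]^{\frac1p},$$

where $\widehat f_n$ depends only on $Y_i^W:=Y_iI_{\{Y_i\in W\}}$, $i=1,\dots,n$. The minimax risk based on the whole sample is denoted by $R_n$. Clearly $R_n\le R_n(W)\le M$, and $R_n(W)$ is non-increasing in $n$. The symbols $\lesssim$, $\gtrsim$ and $\sim$ compare quantities up to constants independent of $n$ and $f$, for large $n$. The positive constants $c$ and $C$ may change from line to line.

The answer is expressed through the reciprocal Mellin transform

$$\Phi(z):=1/EZ^z,\qquad z\in i\mathbb R .$$

A compact set $A\subset\mathbb R$ is said to *carry* an entire function $F$ if, for each $\delta>0$,

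$$F(z)=\int e^{-z\zeta}\,d\mu(\zeta)$$

for some finite complex measure $\mu$ on $\{\zeta\in\mathbb C,\ \operatorname{dist}(\zeta,A)\le\delta\}$. By Pólya's theorem [3, Chapter 5], $[\alpha,\beta]$ carries $F$ if and only if, for each $\delta>0$,

$$|F(z)|\le C_\delta\exp\big\{\max(-\alpha\operatorname{Re}z,\,-\beta\operatorname{Re}z)+\delta|z|\big\}. \tag{1.2}$$

If some compact subset of $\mathbb R$ carries $F$, then there is a smallest one [11, Theorem 9.1.6].

**Definition 1.1.** *The noise $Z$ has finite range if $\Phi$ extends to an entire function carried by a compact subset of $\mathbb R$. The smallest such set is denoted by $S$, and $S(x_0):=\{x_0e^t,\ t\in S\}$.*

Equivalently, $\Phi$ is entire of exponential type and $|\Phi(it)|\le C_\delta e^{\delta|t|}$ for all $\delta>0$. In the GARCH-type model, $\Phi(z)=(1+z)^v$ and $S(x_0)=\{x_0\}$. For a noise of finite range, define $T_n$ by

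$$T_n^{2s}\Lambda(T_n)=n,\qquad \Lambda(T):=\int_{-T}^T|\Phi(it)|^2dt. \tag{1.3}$$

The rest of the paper is arranged as follows. Section 2 gives a necessary condition for consistency, and Section 3 provides an estimator with a matching lower bound. Together they show that, if $Z$ is bounded and $yf_Z(y)$ is bounded near $0$, then

$$\begin{aligned}
&R_n(W)\sim R_n\sim T_n^{-s} &&\text{if $Z$ has finite range and } S(x_0)\subset W,\\
&\inf_nR_n(W)>0 &&\text{if $Z$ does not have finite range, or } S(x_0)\not\subset\overline W .
\end{aligned}$$

We do not decide the remaining case, in which $S(x_0)\subset\overline W$ meets the boundary of $W$. No decay condition on the Mellin transform is assumed. Section 4 shows that intermediate rates occur for unbounded noises: $R_n(W)\sim(\ln n)^{-s/2}$ for every gamma noise and every window.

Several ideas come from earlier work. Inverting a convolution by an entire function of the derivative is due to Hirschman & Widder [10], see also [7], and local convolution operators are studied in [9]. The normal family argument in Section 2 is modelled on weighted trigonometric approximation, as in Levinson & McKean [13]. The reduction to linear estimators by duality follows Donoho & Liu [8], and Gaussian damping of band-limited kernels is known in sampling theory [14].

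## 2. Lower Bound

This section shows that a window which permits consistent estimation must reach every point of $S(x_0)$. We work on the logarithmic scale and put

$$h(t):=x_0e^tf(x_0e^t),\qquad g(t):=e^tf_Z(e^t).$$

Let $V$ and $J$ be the images of $W$ and $\Omega$ under $y\mapsto\ln(y/x_0)$. Then $\ln(Y/x_0)$ has density $g*h$, and $f(x_0)=h(0)/x_0$. With $\widehat d(t):=\int d(x)e^{-itx}dx$, one has $\widehat g(t)=EZ^{-it}$. Define

$$\|d\|_*:=\|d\|_1+\sup_te^{-t}|d(t)|+\|d\|_{C^s(J)},$$

where the last term is the usual Hölder norm. Then $\|h\|_*\lesssim1$ for $f\in H$. Moreover, $D(x):=x^{-1}d(\ln(x/x_0))$ satisfies

$$\|D\|_1+\|D\|_\infty+\|D\|_{C^s(\Omega)}\sim\|d\|_* .$$

We use Le Cam's bound [15, Chapter 2] in the following form. If $f_0,f_1\in H$ give laws of the data at total variation distance at most $1/2$, then the minimax risk is at least $|f_1(x_0)-f_0(x_0)|/4$.

**Lemma 2.1.** *There is $c_0>0$ such that, for each real $d$ with $\|d\|_*\le c_0$ and $n\|g*d\|_{L^1(V)}<1/2$,*

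$$R_n(W)\ge|d(0)|/(4x_0).$$

*Proof.* Put $q:=\|D\|_\infty I_\Omega+|D|I_{\Omega^c}$ and

$$f_j:=q+jD+m_jB^{-1}I_{(B,2B)},\qquad j=0,1,$$

where $m_j$ is chosen so that $\int f_j=1$. For small $c_0$ and large $B$, one has $m_j\in[0,1]$ and $f_j\in H$. The total variation distance between the two laws of $Y^W$ is at most the $L^1(W)$ distance between the two densities of $Y$. This is bounded by

$$\|g*d\|_{L^1(V)}+P\{X_BZ\in W\},$$

where $X_B$ is uniform on $(B,2B)$. The last term tends to $0$ as $B\to\infty$. Hence the distance between the laws of the samples is at most $1/2$ for large $B$, and Le Cam's bound applies. □

The next proposition replaces arbitrary estimators by linear ones.

**Proposition 2.1.** *For each $n$ there is a bounded function $\psi_n$, vanishing outside $V$, such that for all complex $d$ with $\|d\|_*<\infty$,*

$$\Big|d(0)-\int\psi_n\,(g*d)\Big|\le CR_n(W)\|d\|_* . \tag{2.1}$$

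*Proof.* For real $d\ne0$, apply Lemma 2.1 to $d$ divided by the bracket below. This gives

$$|d(0)|\le4x_0R_n(W)\Big[c_0^{-1}\|d\|_*+2n\|g*d\|_{L^1(V)}\Big].$$

By the Hahn–Banach theorem, the form $(d,g*d)\mapsto d(0)$ extends with the same bound to all pairs $(d,u)$ with $u\in L^1(V)$. The extension equals $\ell(d)+\int_V\psi_nu$, where $\psi_n\in L^\infty(V)$ and $|\ell(d)|\le4x_0c_0^{-1}R_n(W)\|d\|_*$. For complex $d$, separate the real and imaginary parts. □

Call a function $\omega$ on $\mathbb R$ *Poisson integrable* if $\int|\omega(t)|(1+t^2)^{-1}dt<\infty$. We need two classical facts.

**Lemma 2.2 ([2, 12]).** (i). *Let $F\not\equiv0$ be bounded and analytic in a half-plane, and continuous up to its boundary. Then $\ln|F|$ is Poisson integrable on the boundary line and is majorized by its Poisson integral.*

(ii) (Beurling–Malliavin). *Let $F$ be entire of exponential type, with $\ln^+|F|$ Poisson integrable on $\mathbb R$. Then for each $\delta>0$ there is an entire function $G\not\equiv0$ of exponential type at most $\delta$ such that $G$ and $FG$ are bounded on $\mathbb R$.*

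**Lemma 2.3.** *Let $\psi_n$ be bounded functions vanishing outside $[\alpha,\beta]$, and $\Psi_n(z):=\int\psi_n(t)e^{-zt}dt$. Suppose that for some real $\gamma$ and some Poisson integrable $\omega\ge0$,*

$$\ln|\Psi_n(\gamma+it)|\le\omega(t)\qquad\text{for all $n$ and $t$}.$$

*Then the $\Psi_n$ satisfy (1.2) uniformly in $n$. In particular, a subsequence converges locally uniformly to a function carried by $[\alpha,\beta]$.*

*Proof.* Write $w=x+iy$. The function $\Psi_n(\gamma+w)e^{\alpha w}$ is bounded for $x\ge0$, and $\Psi_n(\gamma+w)e^{\beta w}$ is bounded for $x\le0$. By Lemma 2.2 (i), for $x\ne0$,

$$\ln|\Psi_n(\gamma+w)|\le\max(-\alpha x,-\beta x)+\frac1\pi\int\frac{|x|\,\omega(t)}{x^2+(y-t)^2}dt. \tag{2.2}$$

Fix $w_0$, put $r:=1+|w_0|$ and let $0<\delta\le1$. The disc with centre $w_0$ and radius $\delta r$ lies in the square $|x|,|y|\le2r$. For $|x|\le2r$,

$$\int_{-2r}^{2r}\frac{|x|\,dy}{x^2+(y-t)^2}\lesssim\frac{r^2}{r^2+t^2}.$$

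Averaging (2.2) over the disc and using subharmonicity, one obtains

$$\ln|\Psi_n(\gamma+w_0)|\le\max(-\alpha\operatorname{Re}w_0,-\beta\operatorname{Re}w_0)+C\delta r+C\delta^{-2}r\int\frac{\omega(t)}{r^2+t^2}dt .$$

The last integral tends to $0$ as $r\to\infty$, which gives (1.2). The last claim follows from Montel's theorem. □

We can now prove the necessary condition. Its hypothesis says that the interval spanned by the window does not already determine the whole law of $Y$.

**Theorem 2.1.** *Let $W$ be a window. Suppose that two members of $H$ give different laws of $Y$ whose densities agree almost everywhere on the convex hull of $W$. If $R_n(W)\to0$, then $Z$ has finite range and $S(x_0)\subset\overline W$. The hypothesis on $W$ holds for every window when $Z$ is bounded.*

*Proof.* For the last claim, take $f_j=\frac M2I_{(j\varepsilon,(j+1)\varepsilon)}+mB^{-1}I_{(B,2B)}$ for $j=0,1$, with $m=1-M\varepsilon/2$. For small $\varepsilon$ and large $B$, both functions belong to $H$. Since $Z$ is bounded, the densities of $Y$ agree on $(\inf W,\infty)$, while the means of $Y$ differ.

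Now let $\psi_n$ be given by Proposition 2.1, and let $\Psi_n$ be as in Lemma 2.3. Because $R_n(W)\le M$, (2.1) implies

$$\Big|\int\psi_n\,(g*d)\Big|\lesssim\|d\|_*\qquad\text{uniformly in }n. \tag{2.3}$$

*Step 1: $\Phi$ is entire.* Let $(\alpha,\beta)$ be the convex hull of $V$. By assumption, there is $d$ with $\|d\|_*<\infty$ such that $u:=g*d$ vanishes on $(\alpha,\beta)$ but not identically. If $u\ne0$ on $(-\infty,\alpha)$, put $\gamma:=2$ and, for $\operatorname{Re}z=\gamma$,

$$d_z(t):=\int_0^\infty e^{-zy}d(t-y)dy,\qquad U(z):=\int_{-\infty}^\alpha e^{zy}u(y)dy.$$

Otherwise, put $\gamma:=-2$ and, for $\operatorname{Re}z=\gamma$,

$$d_z(t):=\int_0^\infty e^{zy}d(t+y)dy,\qquad U(z):=\int_\beta^\infty e^{zy}u(y)dy.$$

In both cases, Fubini's theorem shows that

$$g*d_z(t)=U(z)e^{-zt},\qquad t\in(\alpha,\beta).$$

Since $|\gamma|=2$, the quantities $\|d_z\|_1$ and $\sup_te^{-t}|d_z(t)|$ are bounded uniformly in $z$. The equation $d_z'=-zd_z\pm d$ on $J$ then gives $\|d_z\|_*\lesssim(1+|z|)^{N+1}$. Hence, by (2.3),

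$$|U(z)\Psi_n(z)|\lesssim(1+|z|)^{N+1},\qquad\operatorname{Re}z=\gamma .$$

Up to an exponential factor, $U$ is a non-zero bounded analytic function in a half-plane bounded by this line. Thus $\ln|U(\gamma+it)|$ is Poisson integrable, and Lemma 2.3 applies. Along a subsequence, $\Psi_n$ converges to an entire function $\Psi$ carried by $[\alpha,\beta]$. Moreover, $\ln^+|\Psi(\gamma+it)|$ is Poisson integrable and $|\Psi_n(it)|\lesssim e^{|t|}$.

Apply (2.1) to $d(t)=e^{-(t-x)^2/2}$ with $x\in\mathbb R$. By $R_n(W)\to0$, Parseval's identity and dominated convergence,

$$\int\big[\Psi(-it)\widehat g(t)-1\big]e^{-t^2/2}e^{-itx}dt=0 .$$

As $x$ is arbitrary, $\Psi(-it)EZ^{-it}=1$ for all $t$. Therefore $\Psi$ extends $\Phi$, and $Z$ has finite range.

*Step 2: $\overline V$ carries $\Phi$.* Fix $\delta>0$, and let $G$ be given by Lemma 2.2 (ii) for $F(t)=\Phi(\gamma+it)$. Take a smooth $\rho\not\equiv0$ supported in $[-\delta,\delta]$, and put

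$$\Theta(z):=G(-i(z-\gamma))\int\rho(t)e^{zt}dt .$$

For every $k$, the functions $z^k\Theta$ and $z^k\Phi\Theta$ are of exponential type and bounded on $\operatorname{Re}z=\gamma$. By the Phragmén–Lindelöf principle, they are bounded on the imaginary axis. The Paley–Wiener theorem provides $\chi,d\in C_0^\infty$ with $\operatorname{supp}\chi\subseteq[-2\delta,2\delta]$ and

$$\Theta(z)=\int\chi(t)e^{zt}dt,\qquad\Phi(z)\Theta(z)=\int d(t)e^{zt}dt .$$

Comparing transforms on the imaginary axis gives $g*d=\chi$.

The function $q_n(x):=\int\psi_n(t)\chi(t-x)dt$ vanishes outside a fixed compact set. Applying (2.3) to the translates $d(\cdot-x)$, one finds that $q_n$ is bounded uniformly in $n$.

The bounded set $V+(-3\delta,3\delta)$ has finitely many components $V_1,\dots,V_l$. Define $\Psi_{n,j}$ and $q_{n,j}$ like $\Psi_n$ and $q_n$, with $\psi_nI_{V_j}$ in place of $\psi_n$. Since $q_{n,j}$ vanishes outside $V_j$, one has $q_{n,j}=q_nI_{V_j}$. Consequently,

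$$|\Psi_{n,j}(it)\Theta(it)|=|\widehat q_{n,j}(t)|\lesssim1 .$$

By Lemma 2.2 (i), $\ln|\Theta(it)|$ is Poisson integrable. Lemma 2.3 now shows that, along a further subsequence, each $\Psi_{n,j}$ converges to a function carried by $\overline{V_j}$. The sum of these limits is $\Phi$. Hence $\Phi$ is represented by a measure within distance $4\delta$ of $\overline V$. Since $\delta$ is arbitrary, $S\subset\overline V$. □

The GARCH-type noise makes sense for every real $v>0$, by letting $-\ln Z$ have the gamma law with shape $v$ and scale $1$. For non-integer $v$, the function $(1+z)^v$ is not entire, and Theorem 2.1 excludes all windows. In this case a stronger statement holds, even within the class of [19].

**Proposition 2.2.** *Let $v$ be non-integer, $\overline\Omega\subset(0,1)$ and $M>1$. If a Borel set $W$ is disjoint from some open subinterval of $(x_0,1)$, then there are $f_0,f_1\in H$, supported in $[0,1]$, which give the same law of $Y^W$ although $f_0(x_0)\ne f_1(x_0)$.*

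*Proof.* For non-integer $\gamma$, put $g_\gamma(t):=e^t|t|^{\gamma-1}I_{\{t<0\}}/\Gamma(\gamma)$. Then $g=g_v$, $\widehat g_\gamma(t)=(1-it)^{-\gamma}$ for $\gamma>0$, and $g_\gamma-g_\gamma'=g_{\gamma-1}$ on $(-\infty,0)$.

Take a non-zero $\chi\in C_0^\infty$ with $\chi\ge0$, supported in the logarithmic image of the omitted interval. For an integer $k>v$, define

$$d:=\Big(1-\frac{d}{dt}\Big)^k(g_{k-v}*\chi').$$

Then $g*d=\chi'$ vanishes on $V$, and $\int d=0$. The function $d$ is smooth. It vanishes to the right of $\operatorname{supp}\chi$ and equals $g_{-v}'*\chi$ to the left of it. Thus $|d(t)|\lesssim e^t$. Also $d(0)\ne0$, because $g_{-v}$ is strictly monotone on $(-\infty,0)$. It remains to take $f_0=I_{(0,1)}$ and $f_1=f_0+aD$ with a small $a>0$. □

## 3. Kernel Estimations

In this section we construct an estimator from the data near $S(x_0)$, and show that the other observations cannot improve its rate.

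Let $\kappa$ be a real even function whose Fourier transform is smooth and satisfies $I_{[-1,1]}\le\widehat\kappa\le I_{[-2,2]}$. For $T\ge1$, define the entire function

$$K_T(x):=T\kappa(Tx)e^{-Tx^2/2}.$$

**Lemma 3.1.** (i). *$0\le\widehat K_T\le1$. Moreover, $\widehat K_T(t)\ge1/3$ for $|t|\le T$, and $\widehat K_T(t)\le e^{-t^2/(8T)}$ for $|t|\ge4T$;*

(ii). $|K_T(x+iy)|\le T\exp\{T(2|y|+y^2/2-x^2/2)\}$;

(iii). *For each fixed open interval $J_0\ni0$,*

$$\Big|\int K_Th-h(0)\Big|\lesssim T^{-s}\Big(\|h\|_{C^s(J_0)}+\int|h(x)|e^{-|x|}dx\Big).$$

*Proof.* With a standard normal variable $\xi$,

$$\widehat K_T(t)=E\,\widehat\kappa\big((t-\sqrt T\xi)/T\big).$$

Then (i) follows from $P\{0\le\xi\le1\}>1/3$ and the Gaussian tail bound. Claim (ii) follows from $|\kappa(w)|\le e^{2|\operatorname{Im}w|}$.

Since $\widehat\kappa=1$ on $[-1,1]$, differentiating the formula above at $t=0$ gives

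$$\int x^kK_T(x)dx=I_{\{k=0\}}+O(e^{-T/2}),\qquad 0\le k\le N.$$

Furthermore, $\int|x|^s|K_T(x)|dx\lesssim T^{-s}$, and $|K_T(x)|\lesssim e^{-cT-|x|}$ outside a fixed neighbourhood of $0$. Subtracting from $h$ its Taylor polynomial at $0$ leads to (iii). □

The Gaussian factor has the following effect.

**Lemma 3.2.** *Let $A$ carry $F$, and define $q_T$ by $\widehat q_T(t)=F(it)\widehat K_T(t)$. Then for each $r>0$, the supremum and the integral of $|q_T|$ over $\{x\in\mathbb R,\ \operatorname{dist}(x,A)\ge r\}$ are $O(e^{-cT})$.*

*Proof.* Choose $\delta\le r/2$ with $2\delta+\delta^2/2\le r^2/16$, and let $\mu$ represent $F$ within distance $\delta$ of $A$. Since $\widehat K_T$ has Gaussian tails, Fourier inversion holds at complex points, and

$$q_T(x)=\int K_T(x-\zeta)d\mu(\zeta).$$

If $\Delta:=\operatorname{dist}(x,A)\ge r$, then $|\operatorname{Re}(x-\zeta)|\ge\Delta/2$ and $|\operatorname{Im}\zeta|\le\delta$. By Lemma 3.1 (ii), $|q_T(x)|\lesssim Te^{-T\Delta^2/16}$, which proves both claims. □

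Let $Z$ have finite range. Since $1\le|\Phi(it)|\le C_\delta e^{\delta|t|}$ for all $\delta>0$, (1.3) and Lemma 3.1 (i) imply

$$T_n\le n,\qquad\ln n=o(T_n),\qquad\int_{|t|\ge4T}|t|^k|\Phi(it)|^2\widehat K_T(t)dt\lesssim1 \tag{3.1}$$

for each fixed $k\ge0$. Define the real function $\varphi_T$ by $\widehat\varphi_T(t)=\Phi(it)\widehat K_T(t)$. Parseval's identity gives

$$\int\varphi_T\,(g*h)=\int K_Th. \tag{3.2}$$

Our estimator is

$$\widehat f_n^{\,W}:=\frac1{nx_0}\sum_{i=1}^n\varphi_T\big(\ln(Y_i/x_0)\big)I_{\{Y_i\in W\}},\qquad T=T_n/4 .$$

**Theorem 3.1.** *Let $Z$ have finite range, and let $yf_Z(y)$ be bounded near $0$. Then for each window $W\supset S(x_0)$,*

$$\sup_{f\in H}\Big[E\big|\widehat f_n^{\,W}-f(x_0)\big|^p\Big]^{\frac1p}\lesssim T_n^{-s}.$$

*Proof.* The compact set $S$ has positive distance from the complement of $V$. By (3.2), Lemma 3.1 (iii) and Lemma 3.2,

$$\big|E\widehat f_n^{\,W}-f(x_0)\big|\lesssim T^{-s}+\sup_{x\notin V}|\varphi_T(x)|\lesssim T_n^{-s}.$$

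By assumption, $g$ is bounded on some half-line $(-\infty,t_1]$. Since $h(t)\le Mx_0e^t$,

$$g*h(t)\le\sup_{y\le t_1}g(y)+Mx_0e^{t-t_1}\lesssim1,\qquad t\in V.$$

On the other hand, (3.1) and the Cauchy–Schwarz inequality show that

$$\|\varphi_T\|_2^2\lesssim\Lambda(T_n),\qquad\|\varphi_T\|_\infty^2\lesssim T_n\Lambda(T_n).$$

Rosenthal's inequality for $p>2$, and Jensen's inequality for $p\le2$, then give

$$E\big|\widehat f_n^{\,W}-E\widehat f_n^{\,W}\big|^p\lesssim\Big(\frac{\Lambda(T_n)}n\Big)^{\frac p2}\Big[1+\Big(\frac{T_n}n\Big)^{\frac p2-1}I_{\{p>2\}}\Big]\lesssim T_n^{-sp}.\qquad\square$$

The same kernel yields a lower bound for estimators which see all the data.

**Theorem 3.2.** *If $Z$ has finite range, then $R_n\gtrsim T_n^{-s}$.*

*Proof.* Take $T=T_n$, and define the real function $b_T$ by

$$\widehat b_T(t)=\Phi(it)\Phi(-it)\widehat K_T(t)=|\Phi(it)|^2\widehat K_T(t).$$

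Then $g*b_T=\varphi_T$. Put $B:=b_T(0)=\frac1{2\pi}\int\widehat b_T$. By Lemma 3.1 (i) and (3.1),

$$B\ge\frac{\Lambda(T)}{6\pi}\to\infty,\qquad\|\varphi_T\|_2^2\le B,\qquad\|b_T^{(k)}\|_\infty\lesssim T^kB. \tag{3.3}$$

In particular, $\|b_T\|_{C^s(J)}\lesssim T^sB$.

The function $\Phi(z)\Phi(-z)$ is carried by $S-S$. Choose $r$ such that $(-r,r)$ contains $\overline J$, $S$ and $S-S$. By Lemma 3.2, the $L^1$ norms of $b_T$ and $\varphi_T$ outside $[-r,r]$ are $O(e^{-cT})$. For a small $a>0$, define

$$d:=aT^{-s}B^{-1}b_TI_{[-r,r]},\qquad m:=\int d .$$

Then $\|d\|_*\lesssim a$ and $\|d\|_\infty\to0$. Since $|\int b_T|\le1$, one also has $|m|\lesssim aT^{-s}/B$.

Let $f_0(x)=\lambda e^{-\lambda x}$, with $\lambda$ so small that $f_0$ satisfies the conditions of $H$ with $M/4$ and $L/4$. Let $h_0$ be the corresponding density on the logarithmic scale, and put $h_1:=(1-m)h_0+d$. Both $h_0$ and $u_0:=g*h_0$ are bounded away from $0$ on $[-r,r]$. Hence, for small $a$ and large $n$, $h_1$ corresponds to a density in $H$, and

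$$|h_1(0)-h_0(0)|\ge aT^{-s}/2 .$$

With $u_1:=g*h_1$, one can write $u_1-u_0=P+Q$, where

$$P:=aT^{-s}B^{-1}\varphi_TI_{[-r,r]}-mu_0,\qquad\|Q\|_1\lesssim e^{-cT}.$$

Distinguishing the cases $|P|\ge|Q|$ and $|P|<|Q|$ shows that $(\sqrt{u_1}-\sqrt{u_0})^2\le4P^2/u_0+2|Q|$. By (3.3), (1.3) and (3.1),

$$\int(\sqrt{u_1}-\sqrt{u_0})^2\lesssim\frac{a^2T^{-2s}}B+e^{-cT}\lesssim\frac{a^2}n+o\Big(\frac1n\Big).$$

For small $a$ and large $n$, the left-hand side is at most $1/(4n)$. The laws of the whole samples are then at total variation distance at most $1/2$, and Le Cam's bound finishes the proof. □

These results explain the special position of the GARCH-type model.

**Corollary 3.1.** *Let $Z$ be bounded, and let $yf_Z(y)$ be bounded near $0$.*

(i). *$R_n(W)\to0$ for every window $W\ni x_0$ if and only if $\Phi$ is entire of exponential type zero. In that case, $R_n(W)\sim R_n$ for all these windows.*

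(ii). *If in addition $R_n\lesssim n^{-\gamma}$ for some $\gamma>0$, then $\Phi$ is a polynomial of degree $v\ge1$, and for all these windows*

$$R_n(W)\sim n^{-\frac s{2s+2v+1}}.$$

*When the zeros of $\Phi$ are real, $Z$ has the law of $U_1^{a_1}\cdots U_v^{a_v}$ for some $a_i>0$.*

*Proof.* By (1.2), exponential type zero means $S=\{0\}$. So (i) follows from Theorems 2.1, 3.1 and 3.2.

In (ii), Theorem 3.2 gives $T_n\gtrsim n^{\gamma/s}$, and hence $\Lambda(T)\lesssim T^{s/\gamma}$ for large $T$. Let $P_k$ be the Taylor polynomial of $\Phi$ of degree $k-1$. For large $k$, the function $(\Phi-P_k)/z^k$ has exponential type zero and is square integrable on the imaginary axis. It vanishes by the Paley–Wiener theorem, so $\Phi$ is a polynomial. Its degree $v$ is positive by the Riemann–Lebesgue lemma. Then $\Lambda(T)\sim T^{2v+1}$, which gives the rate.

Finally, $\Phi(z)EZ^z=1$ for $\operatorname{Re}z\ge0$, because $Z$ is bounded. Real zeros are therefore negative, and $\Phi(z)=\prod_i(1+a_iz)$. Since $EU_i^{a_iz}=(1+a_iz)^{-1}$, the last claim follows. □

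**Remark 3.1.** The criterion is easy to apply. In the examples below, all factors are independent.

(i). A $\mathrm{Beta}(a,b)$ noise has finite range if and only if $b$ is an integer, since otherwise $\Phi$ has poles. The uniform noise on $(\theta,1)$ with $0<\theta<1$ does not have finite range, for the same reason.

(ii). For $Z=\prod_{i\ge1}U_i^{a_i}$ with $a_i>0$ and $\sum a_i<\infty$, the function $\Phi(z)=\prod(1+a_iz)$ has exponential type zero. Every window around $x_0$ is optimal, although the rate is not polynomial.

(iii). Let $Z=U_1q^G$, where $P\{G=k\}=(1-\theta)\theta^k$ for $k\ge0$ and $q,\theta\in(0,1)$. Then $\Phi(z)=(1+z)(1-\theta q^z)/(1-\theta)$ and $S(x_0)=\{x_0,\,x_0/q\}$. The data near these two points give the optimal rate $n^{-s/(2s+3)}$, and neither neighbourhood can be omitted.

**Remark 3.2.** Non-integer degrees of ill-posedness do occur for windows of a fixed size. Let $Z=U_1e^{-\xi}$, where $\xi$ is the value, at an independent standard exponential time, of the driftless subordinator with Lévy density $t^{-1-\gamma}I_{(0,r)}(t)$, $0<\gamma<1$. Then

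$$\Phi(z)=(1+z)\Big[1+\int_0^r(1-e^{-zt})t^{-1-\gamma}dt\Big],\qquad S\subseteq[0,r],$$

and $|\Phi(it)|\sim|t|^{1+\gamma}$ for large $|t|$. Every window containing $[x_0,x_0e^r]$ gives the optimal rate $n^{-s/(2s+2\gamma+3)}$.

## 4. Estimation under Gamma Noise

In a volatility model with Gaussian innovations, the squared returns have the form (1.1) with $Z\sim\chi_1^2$. We finally consider i.i.d. data with any gamma noise. The density of $Y$ is then analytic, so the hypothesis of Theorem 2.1 fails. The function $\Phi$ is not of exponential type, and yet every window permits consistent estimation.

**Theorem 4.1.** *Let $Z$ have a gamma distribution with shape $\nu>0$. Then for every window $W$,*

$$R_n(W)\sim(\ln n)^{-s/2},\qquad\text{while}\qquad R_n\lesssim(\ln n)^{-s}.$$

The bound on $R_n$ is the usual super-smooth rate [1, 17], and is included for comparison.

*Proof.* After rescaling $W$, one may take the scale of $Z$ equal to $1$. Put $\lambda_0:=1/x_0$. A change $D$ in $f$ changes $f_Y(y)$ by $y^{\nu-1}F(y)/\Gamma(\nu)$, where

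$$F(y):=\int_0^\infty e^{-y\lambda}w(\lambda)d\lambda,\qquad w(\lambda):=\lambda^{\nu-2}D(1/\lambda). \tag{4.1}$$

Note that $\|D\|_1=\int\lambda^{-\nu}|w(\lambda)|d\lambda$.

*Lower bound.* Fix an integer $k\ge\nu$ and a small $a>0$. For large $T\in2\pi\sqrt{x_0}\,\mathbb N$, take

$$w(\lambda)=aT^{-s}\lambda^{k-\frac12}e^{-\lambda}\cos(T\sqrt\lambda).$$

Then $\|D\|_1+\|D\|_\infty+\|D\|_{C^s(\Omega)}\lesssim a$ and $|D(x_0)|\sim aT^{-s}$. The Gaussian integral gives

$$F(y)=aT^{-s}\Big(-\frac d{dy}\Big)^k\Big[\sqrt{\frac\pi{y+1}}\,e^{-\frac{T^2}{4(y+1)}}\Big].$$

With $y_+:=\sup W$, it follows that $|F|\lesssim T^{2k}e^{-T^2/(4(y_++1))}$ on $W$. Choose the smallest admissible $T$ with $T^2\ge8(y_++1)\ln n$. Then $n\sup_W|F|\to0$, and Lemma 2.1 shows that $R_n(W)\gtrsim(\ln n)^{-s/2}$.

*Upper bound.* Fix $[y_1,y_2]\subset W$ with $y_1<y_2$, and for $f\in H$ put

$$G_f(y):=P_f\{y_1\le Y\le y\},\qquad y\in[y_1,y_2].$$

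We claim that, for $f,\widetilde f\in H$ and small $\varepsilon$,

$$\|G_f-G_{\widetilde f}\|_\infty\le\varepsilon\quad\Longrightarrow\quad|f(x_0)-\widetilde f(x_0)|\lesssim\big(\ln(1/\varepsilon)\big)^{-s/2}. \tag{4.2}$$

Take $D=f-\widetilde f$ in (4.1). Since $\|D\|_1\le2$, the function $F$ is analytic for $\operatorname{Re}y>0$, and $|F|\le C$ for $\operatorname{Re}y\ge y_1/2$. Hence $G_f-G_{\widetilde f}$ has a bounded second derivative. Landau's inequality for the first derivative gives $|F|\le C\sqrt\varepsilon$ on $[y_1,y_2]$.

Consider the potential

$$P(y):=\int_{y_1}^{y_2}\ln\Big|\frac{y+u-y_1}{y-u}\Big|du,\qquad\operatorname{Re}y\ge y_1/2 .$$

It is bounded and continuous, harmonic off $[y_1,y_2]$, and zero on the line $\operatorname{Re}y=y_1/2$. By the maximum principle,

$$|F(y)|\le C\varepsilon^{P(y)/(2\|P\|_\infty)}.$$

Put $C_1:=\lambda_0+5$, and let $y=T+i\tau$ with $T$ large and $|\tau|\le C_1T$. The identity

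$$|y+u-y_1|^2-|y-u|^2=(2u-y_1)(2T-y_1)$$

shows that $P(y)\gtrsim1/T$. Therefore

$$|F(T+i\tau)|\le C\varepsilon^{c/T},\qquad|\tau|\le C_1T. \tag{4.3}$$

By Parseval's identity,

$$\int_0^\infty K_T(\lambda-\lambda_0)w(\lambda)d\lambda=\frac1{2\pi}\int k_T(\tau)F(T+i\tau)d\tau,$$

where $k_T(\tau):=\int_{\mathbb R}K_T(\lambda-\lambda_0)e^{(T+i\tau)\lambda}d\lambda$. Shifting this last integral to the line $\operatorname{Im}\lambda=\operatorname{sign}\tau$ and using Lemma 3.1 (ii), one obtains

$$|k_T(\tau)|\le\sqrt{2\pi T}\,e^{(\lambda_0+3)T-|\tau|}\lesssim e^{(C_1-1)T-|\tau|}.$$

We use (4.3) for $|\tau|\le C_1T$, and $|F|\le C$ elsewhere. Together with Lemma 3.1 (iii) for $w(\lambda_0+\cdot)$, this yields

$$|w(\lambda_0)|\lesssim T^{-s}+e^{C_1T}\varepsilon^{c/T}+e^{-T}.$$

The choice $T=c'\sqrt{\ln(1/\varepsilon)}$ with a small $c'>0$ proves (4.2).

Let $\widehat G(y):=n^{-1}\#\{i,\ y_1\le Y_i\le y\}$, which depends only on the data in $W$. Choose a sequence in $H$ whose functions $G_f$ are uniformly dense in $\{G_f,\ f\in H\}$. Let $\widetilde f$ be its first member for which $\|G_{\widetilde f}-\widehat G\|_\infty$ is within $n^{-1/2}$ of the infimum. By the Dvoretzky–Kiefer–Wolfowitz inequality,

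$$\|G_{\widetilde f}-G_f\|_\infty\le5n^{-1/4}$$

with probability at least $1-2e^{-2\sqrt n}$. On that event (4.2) applies, and otherwise the error of $\widetilde f(x_0)$ is at most $M$. Hence $R_n(W)\lesssim(\ln n)^{-s/2}$.

*The whole sample.* Stirling's formula gives $|\Phi(it)|=\Gamma(\nu)/|\Gamma(\nu+it)|\lesssim e^{2|t|}$. By Lemma 3.1 (i), $\varphi_T$ is well defined, (3.2) holds and $\|\varphi_T\|_\infty\lesssim e^{9T}$. The estimator of Section 3 without the indicator thus has risk $O(T^{-s}+e^{9T}n^{-1/2})$. Taking $T=(\ln n)/20$ completes the proof. □

**Remark 4.1.** The three noises $U_1\cdots U_v$, its fractional version and $\chi_1^2$ show three different behaviours on $H$. For the first, any window around $x_0$ keeps the optimal rate. For the second, no window gives uniform consistency. For the third, every window gives the same rate wherever it is placed, and this rate is strictly slower than that of the whole sample.
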